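# The cost of lossless priorities in answer set programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the D- and W-strategies for ordered logic programs, priorities must agree with the order in which conclusions are derived. An order that is fixed before the facts are known can therefore destroy answer sets. We determine the cost of preventing this by rewriting the program, as a function of the width of the order. We consider propositional normal programs and *sound* rewritings. These may use arbitrary new atoms and default negation, but their consequence operator must not yield original atoms that the original operator does not yield.

For $2\le k\le m$, every program of size $m$ has a sound lossless rewriting of width at most $k$ and size $O(m^2/k)$. For every $\varepsilon>0$, some programs require size $m^{2-\varepsilon}/k$, even if the order may be chosen among $2^{m^{1-\varepsilon}}$ candidates after the facts are known. The widths also form a strict hierarchy. Passing soundly and without loss from width $k+1$ to width $k$ can require size $m^{1+1/(2k+2)-\varepsilon}$, and passing from a large constant width to width $k$ can require size $m^{2-\varepsilon}$. Under the B-strategy, a total order and linear size always suffice. The lower bounds need no complexity assumption.

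## 1 Introduction

Priorities among rules are normally part of a knowledge base, while the facts change from one use to the next. A legal code, for instance, is ranked before the cases arise. This is a difficulty for semantics that read a priority as an instruction to consider one rule before another. In a recursive program, the facts determine which rule has to wait for which.

Schaub and Wang (2003) compare three such semantics: that of Delgrande et al. (2000), called D-preference, a more liberal one called W-preference, and that of Brewka and Eiter (1999), called B-preference. They show that the three admit increasingly many answer sets. They trace this to how closely each ties preference to *groundedness*, the requirement that prerequisites be derived before they are used.

They also observe that priorities can eliminate all answer sets, and they give two positive results. Every answer set is selected by some order, but this order depends on the answer set. A stratification gives an order that is safe for all facts, but it leaves mutually recursive rules unranked.

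This leaves open how far the rules of a recursive program can be ranked without losing answer sets, if we are free to rewrite the program first. We measure what an order leaves unranked by its *width*, the largest number of pairwise incomparable rules. We allow every rewriting that is sound with respect to the consequence operator, as the compilations in the first two papers above are. For such rewritings we obtain three results.

- Under D- and W-preference, the worst-case size needed at width $k$ is $m^2/k$, up to a factor $m^{\varepsilon}$, for $2\le k\le m$. Choosing among $2^{m^{1-\varepsilon}}$ orders after seeing the facts does not lower it.
- Under the same strategies, every increase of a constant width can save a polynomial factor in size.
- Under B-preference, these costs disappear.

The lower bounds follow from one transfer theorem. It associates a program with every directed graph. On the inputs that describe paths, no sound rewriting of this program is much smaller than one that merely repeats its rules. A question about arbitrary auxiliary atoms thus becomes a question about subsequences of words.

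Section 2 fixes notation. Section 3 introduces rewritings and states the transfer theorem, and Section 4 draws the consequences. Section 5 discusses related work and the role of soundness. All proofs are in Section 7.

## 2 Definitions and notation

A *program* is a finite set of propositional rules
$$a\leftarrow b_1,\dots,b_s,\ \mathit{not}\ c_1,\dots,\mathit{not}\ c_t .$$
For such a rule $r$, we write $\mathit{head}(r)=a$, $\mathit{body}^+(r)=\{b_1,\dots,b_s\}$ and $\mathit{body}^-(r)=\{c_1,\dots,c_t\}$. Its *size* is $1+s+t$. The size $\|\Pi\|$ of a program is the sum of the sizes of its rules. A program is *basic* if all negative bodies are empty.

A rule $r$ is *active* wrt $(X,Y)$ if $\mathit{body}^+(r)\subseteq X$ and $\mathit{body}^-(r)\cap Y=\emptyset$. The set $C_\Pi(Y)$ is the least $X$ containing the heads of all rules active wrt $(X,Y)$. An *answer set* is a fixpoint $X$ of $C_\Pi$. Its *generating rules* are those active wrt $(X,X)$.

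An *order* is a strict partial order $<$ on the rules, where $r<r'$ means that $r'$ has higher priority. By the theorem of Dilworth (1950), an order of width at most $k$ can be partitioned into $k$ chains, some possibly empty. We list chains from the highest rule to the lowest.

We use the following characterizations from Schaub and Wang (2003). Let $\mathcal T_Y(X)$ consist of the heads of all rules $r$ such that

- (I) $r$ is active wrt $(X,Y)$, and
- (II) no rule $r'>r$ with $\mathit{head}(r')\notin X$ is active wrt $(Y,X)$.

The operator $\mathcal T_Y$ is monotone. A set $Y$ is *W-preferred* if $Y=\bigcup_i\mathcal T_Y^i(\emptyset)$.

An answer set $X$ is *D-preferred* if its generating rules have an enumeration $r_1,r_2,\dots$ with the following properties, where $H_i=\{\mathit{head}(r_j)\mid j<i\}$.

1. $\mathit{body}^+(r_i)\subseteq H_i$.
2. If $r_i<r_j$, then $j<i$.
3. If $r_i<r'$ and $r'$ is not generating, then $\mathit{body}^+(r')\not\subseteq X$ or $\mathit{body}^-(r')\cap H_i\ne\emptyset$.

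The *B-preferred* answer sets are obtained by dropping Condition 1 and adding the alternative $\mathit{head}(r')\in X$ to Condition 3. Schaub and Wang prove that every D-preferred answer set is W-preferred, and that every W-preferred set is a B-preferred answer set.

The *input atoms* of $\Pi$ are those of its atoms that occur in no head. An *input* is a set $F$ of input atoms, which we also read as a set of facts. In $(\Pi\cup F,<)$, the facts are incomparable with all other rules and do not count towards the width.

A *derivation* of an answer set $X$ of $\Pi\cup F$ is a sequence of generating rules whose heads list $X\setminus F$ without repetition, and whose positive body atoms are facts or earlier heads. Every answer set has a derivation.

Graphs are directed and have no loops or isolated vertices. Paths are simple and nonempty, and we view them as sequences of edges.

## 3 Lossless priorities

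Consider the following program with input atoms $x,y,z$:
$$
\begin{array}{lll}
a\leftarrow x\qquad & b\leftarrow y\qquad & c\leftarrow z\\
r_1:\ b\leftarrow a\qquad & r_2:\ c\leftarrow b\qquad & r_3:\ a\leftarrow c
\end{array}
$$
Suppose that it is totally ordered. The answer set for the input $\{x\}$ is W-preferred only if $r_1>r_2$, since otherwise $r_1$ and $r_2$ wait for each other. Likewise, $\{y\}$ requires $r_2>r_3$, and $\{z\}$ requires $r_3>r_1$. So every total order loses the answer set for some input. To avoid this, we must rank fewer rules or change the program.

**Definition 1.** Let $\Pi$ be a program with set of atoms $\mathcal L$. A *rewriting* of $\Pi$ is a program $\Pi'$ over a superset of $\mathcal L$ with no input atom of $\Pi$ in a head. It is *sound* if
$$C_{\Pi'\cup F}(Y)\cap\mathcal L\ \subseteq\ C_{\Pi\cup F}(Y\cap\mathcal L)$$
for every input $F$ of $\Pi$ and every set $Y$. It is *conservative* if, for every such $F$, each answer set of $\Pi'\cup F$ restricts to an answer set of $\Pi\cup F$.

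Soundness says that no assumption about the new atoms can produce an original conclusion that lacks an original justification. It holds whenever original atoms are derived only through the bodies of original rules, whatever control conditions are added. It also holds for every basic rewriting of a basic program that computes the same original atoms, by whatever method.

**Definition 2.** Let $<$ be an order on a rewriting $\Pi'$ of $\Pi$. We say that $(\Pi',<)$ *W-retains* an answer set $X$ of $\Pi\cup F$ if $X=Y\cap\mathcal L$ for some W-preferred answer set $Y$ of $(\Pi'\cup F,<)$. It is *W-lossless* if it W-retains every answer set for every input. The same terms are used for D and B.

Our upper bounds for the first two strategies give conservative rewritings and use D-preference. Our lower bounds use W-preference and do not assume conservativity. Hence both kinds of bound hold for both strategies.

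**Implementation through copying.** A direct way to make a rule available at several priorities is to repeat it.

**Definition 3.** A *schedule of width $k$* is a tuple of $k$ words, and its *length* is the sum of their lengths. It *covers* a sequence if the sequence can be split into $k$ subsequences such that the $i$-th is a subsequence of the $i$-th word. For a finite set $\mathcal P$ of sequences, $\lambda_k(\mathcal P)$ is the least length of a schedule of width $k$ that covers all members of $\mathcal P$.

Subsequences need not be contiguous.

**Theorem 1.** Let $k\ge2$. Consider a schedule of width $k$ whose entries are rules of $\Pi$, of total size $M$ counted with repetitions. Then $\Pi$ has a sound conservative rewriting of size $O(M+\|\Pi\|)$, with an order of width at most $k$, that D-retains every answer set having a derivation covered by the schedule.

**Theorem 2.** Let $\Pi$ have size $m$ and $n$ head atoms, and let $k\ge2$. Then $\Pi$ has a sound, conservative and D-lossless rewriting of size $O(m\lceil n/k\rceil)$ with an order of width at most $k$. If $\Pi$ is basic, this also holds for $k=1$.

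**The transfer theorem.** A rewriting can do much more than copy rules. It can combine them, share intermediate results, or reason backwards from a goal. We now define programs on which all this gains little.

Fix $\delta\in(0,1]$ and put $q=\lceil3/\delta\rceil$. Implicit constants may depend on $\delta$.

**Definition 4.** Let $G$ be a graph with $N$ edges, and let $d=\lceil N^\delta\rceil$. A *layer* consists of $q+1$ *columns*, indexed modulo $q+1$, each of which is a set of $d$ atoms. Every vertex has one layer, and every edge has $q$ *private* layers. All columns are disjoint, and $A$ denotes their union.

The basic program $\Pi_G$ consists of the following rules. Here $g$ is a further atom, and $x_r$ is an input atom, the *switch* of $r$, that occurs only in the rule $r$.

1. For each atom $a$ in the layer of a vertex, there is a *start rule* $a\leftarrow x_r$.
2. For each edge $(u,v)$, let $\Lambda_0$ be the layer of $u$, let $\Lambda_1,\dots,\Lambda_q$ be the private layers, and let $\Lambda_{q+1}$ be the layer of $v$. There is an *edge rule*
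$$a\leftarrow b,\ b',\ x_r$$
whenever, for some $t\le q$ and some $i$, the atom $a$ is in column $i$ of $\Lambda_{t+1}$, and $b$ and $b'$ are in columns $i$ and $i+1$ of $\Lambda_t$.
3. For each atom $a$ in the layer of a vertex, there is a *goal rule* $g\leftarrow a,x_r$.

We have $\|\Pi_G\|=\Theta(N^{1+3\delta})$.

Let $P=e_1\cdots e_\ell$ be a path with vertices $v_0,\dots,v_\ell$. A *selection* $Q$ consists of one atom from each column of each layer along $P$. Let $z$ be its atom in column $0$ of the layer of $v_\ell$. The input $F_{P,Q}$ consists of the switches of the following *selected rules*:

- the start rules of the atoms of $Q$ in the layer of $v_0$;
- the edge rules of $e_1,\dots,e_\ell$ with $a,b,b'\in Q$;
- the goal rule of $z$.

We say that this input *describes* $P$. The unique answer set of $\Pi_G\cup F_{P,Q}$ is $F_{P,Q}\cup Q\cup\{g\}$.

We allow a set of orders in the next statement, so that the order may depend on the input in any way.

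**Theorem 3.** Let $G$ have $N$ edges, where $N$ is sufficiently large in terms of $\delta$, and let $\mathcal P$ be a set of paths of $G$. Let $\Pi'$ be a sound rewriting of $\Pi_G$, and let $\mathcal O$ be a set of orders on $\Pi'$ of width at most $k$. Suppose that, for every input describing a path in $\mathcal P$, the answer set is W-retained under some order in $\mathcal O$.

Then there are $|\mathcal O|$ schedules of width $k$, each of length at most $\|\Pi'\|(\log N)^{2q+1}$, such that every path in $\mathcal P$ is covered by one of them.

Together with Theorem 1, this determines the best size for every graph and every set of paths that uses all edges.

**Corollary 4.** Let $G$ and $\mathcal P$ be as in Theorem 3, let every edge lie on a path in $\mathcal P$, and let $k\ge2$. Let $s$ be the least size of a sound rewriting of $\Pi_G$, with one order of width at most $k$, that W-retains the answer sets of all inputs describing paths in $\mathcal P$. Then
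$$\frac{\lambda_k(\mathcal P)}{(\log N)^{2q+1}}\ \le\ s\ \le\ O\big(N^{3\delta}\lambda_k(\mathcal P)\big).$$
The same holds for D-preference.

## 4 The role of width (and of the strategy)

**Size against width.** The bound of Theorem 2 is nearly optimal for all widths at once.

**Theorem 5.** For every $\varepsilon\in(0,1)$ there are basic programs $\Pi$ of arbitrarily large size $m$ with the following property for all $k\ge1$. Let $\Pi'$ be a sound rewriting of $\Pi$, and let $\mathcal O$ be a set of at most $2^{m^{1-\varepsilon}}$ orders on $\Pi'$ of width at most $k$. If the answer set for each input is W-retained under some order in $\mathcal O$, then
$$\|\Pi'\|\ \ge\ m^{2-\varepsilon}/k .$$

The case $|\mathcal O|=1$ concerns static priorities. The general case covers dynamically ordered programs, in which each answer set determines its own order. A preferred answer set of such a program is also preferred when that order is imposed statically.

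The bound on $\log|\mathcal O|$ is nearly optimal as well. Given an answer set, rank its generating rules first, in an order satisfying Condition 1, and put the other rules below them. The answer set is then D-preferred. So the at most $m!$ total orders on $\Pi$ together lose nothing, without any rewriting.

**The width hierarchy.** Theorem 5 might suggest that halving the width only doubles the size. This is false for programs that already have a narrow order.

**Theorem 6.** Let $k\ge1$ and $\varepsilon>0$. In each of the following cases there are basic ordered programs $(\Pi,<)$ of width at most $k'$ and arbitrarily large size $m$ with this property: every sound rewriting of $\Pi$ with an order of width at most $k$ that W-retains the D-preferred answer sets of $(\Pi\cup F,<)$, for all inputs $F$, has size at least $m^{\alpha-\varepsilon}$.

1. The number $k'>k$ is arbitrary, and $\alpha=(3-k/k')/2$.
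2. The number $k'$ is a suitable constant depending on $k$ and $\varepsilon$, and $\alpha=2$.

For $k'=k+1$, the first case gives $\alpha=1+1/(2k+2)$. Thus merging two totally ordered sets of rules into one, soundly and without loss, can already require size $m^{5/4-\varepsilon}$. The exponent in the second case is optimal by Theorem 2.

**B-preference.** Without Condition 1, a narrow order forces no loss on a suitably written program.

**Theorem 7.** Every program $\Pi$ has a sound, conservative and B-lossless rewriting of size $O(\|\Pi\|)$ with a total order.

## 5 Discussion and related work

Soundness is a real restriction. An unsound translation can guess an answer set together with a level numbering and then check the guess without recursion, as in Janhunen (2006). It thereby replaces derivations by assumptions, and our lower bounds do not apply to it. For total orders, a version of Theorem 5 without soundness would give a superlinear lower bound for unrestricted Boolean circuits, since a circuit can be written as a totally ordered stratified program.

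Lifschitz and Razborov (2006) show, under a complexity assumption, that groundedness cannot be expressed by small propositional formulas over the original atoms. Our bounds are only polynomial, but they are unconditional and permit new atoms. Adaricheva et al. (2013) study ordered direct bases, which are lists of Horn rules over the original atoms that compute every closure in one pass.

The closest combinatorial work is that of Eppstein (2023) on non-adaptive shortest path relaxation. In our terms, he bounds the length of schedules of width one. We take from him the use of rearrangeable networks in Proof 5. In his model every step relaxes an edge. Theorem 3 extracts such steps from a program that need not resemble the original rules at all.

Basic programs are monotone circuits with cycles, and Rivest (1977) showed that cycles can save gates. Proof 3 uses only the atom $g$. Hence the case $k=|\mathcal O|=1$ of Theorem 5 gives a nearly quadratic gap between cyclic and acyclic monotone circuits. Our subject is the dependence on $k$ and $\mathcal O$. This cannot be reduced to the acyclic case by merging $k$ chains at a cost of a factor $k$, because Theorem 6 rules out such a merger.

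The closed families in Proof 3 come from the approximation method of Razborov (1985) and Alon and Boppana (1987). The fusion form of that method measures cyclic complexity (see Cavalar and Oliveira 2025), which is small for $\Pi_G$. We therefore also track the order in which the approximated rules are used.

Replacing a variable by many copies, one of which is selected, is the idea behind lifting theorems. Raz and McKenzie (1999) applied it to Horn derivations on pyramids, and Garg et al. (2018) to resolution width. Proofs by sunflowers were given by Lovett et al. (2022) and by de Rezende and Vinyals (2025). Our safe assignments are a time-dependent version of the strategies of Atserias and Dalmau (2008). Cutting a schedule into blocks, as in Lemma 7.5, is in the spirit of Hong and Kung (1981).

## 6 Conclusion

Schaub and Wang identified the interaction of preference with groundedness as the feature that separates their three strategies. For sound rewritings, this interaction has a definite cost. A lossless order of width $k$ requires size about $m^2/k$ in the worst case under D- and W-preference, whereas linear size suffices under B-preference. The suspension of priorities that distinguishes W from D does not change this exponent.

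We have not determined the exact exponent for passing from one constant width to another. We also do not know whether Theorem 2 holds at intermediate widths if the rewriting of a basic program must itself be basic.

## 7 Proofs

**Proof 1.** Number the positions of the schedule. For a position $c$ holding the rule $r$, take new atoms $\mathit{on}_c$ and $\mathit{off}_c$ and the rules
$$\mathit{on}_c\leftarrow\mathit{not}\ \mathit{off}_c,\qquad \mathit{off}_c\leftarrow\mathit{not}\ \mathit{on}_c,\qquad \mathit{head}(r)\leftarrow\mathit{body}(r),\ \mathit{not}\ \mathit{off}_c .$$
We call the first two *choice rules* and the third the *copy* at $c$. With one more new atom $f$, add for each $r\in\Pi$ the *check*
$$f\leftarrow\mathit{body}(r),\ \mathit{not}\ \mathit{head}(r),\ \mathit{not}\ f .$$
The resulting program $\Pi'$ has the claimed size. It is sound because every rule with head in $\mathcal L$ is a copy.

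Let $Y$ be an answer set of $\Pi'\cup F$, and let $X=Y\cap\mathcal L$. Then $f\notin Y$, so $X$ satisfies all rules of $\Pi\cup F$, and $C_{\Pi\cup F}(X)\subseteq X$. Soundness gives the converse inclusion. Thus $\Pi'$ is conservative.

The order consists of $k$ disjoint chains. Chain $i$ lists the copies for the $i$-th word. Put the rules for the atoms $\mathit{on}_c$ on top of the first chain and those for the atoms $\mathit{off}_c$ on top of the second, both by increasing $c$. Put the checks at the bottom of the first chain.

Suppose that a derivation of $X$ is covered using the set $E$ of positions. Then
$$Y=X\cup\{\mathit{on}_c\mid c\in E\}\cup\{\mathit{off}_c\mid c\notin E\}$$
is an answer set of $\Pi'\cup F$. Enumerate the facts, then the generating choice rules by increasing $c$, and then the copies at $E$ in the order of the derivation. Conditions 1 and 2 hold.

For Condition 3, a non-generating choice rule or copy for $c$ is defeated by the generating choice rule for $c$. That rule is enumerated before all generating rules below the defeated one. No generating rule lies below a check. Hence $Y$ is D-preferred. ∎

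**Proof 2.** Split the head atoms into $k$ groups of at most $\lceil n/k\rceil$ atoms. Let the $i$-th word be a list of the rules with head in group $i$, repeated $\lceil n/k\rceil$ times. A derivation contains at most $\lceil n/k\rceil$ such rules, so it is covered. Now apply Theorem 1.

Let $\Pi$ be basic and $k=1$. Take new atoms $a^0,\dots,a^n$ for each head atom $a$. For $i=1,\dots,n$, include each rule with its head $a$ replaced by $a^i$ and each non-input body atom $b$ replaced by $b^{i-1}$. Finally add the rules $a\leftarrow a^n$.

The least model of $\Pi\cup F$ is reached from $F$ in $n$ iterations, so the two programs derive the same atoms of $\mathcal L$. Rank the new rules in the order just given. The facts, followed by the generating rules in that order, satisfy Conditions 1 and 2. Condition 3 always holds in a basic program. ∎

We prepare Proof 3 with four lemmas. The first contains all that we need about W-preference.

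**Lemma 7.1.** If $Y$ is W-preferred for $(\Pi'\cup F,<)$, then $Y$ has a derivation in which $r'$ precedes $r$ whenever both occur and $r<r'$.

*Proof.* The sets $Y_i=\mathcal T_Y^i(\emptyset)$ increase to $Y$. For each atom in $Y_{i+1}\setminus(Y_i\cup F)$, choose a rule with this head that satisfies (I) and (II) at $Y_i$. Listing the chosen rules by stage gives a derivation.

Suppose that $r<r'$ are chosen at stages $i\le i'$, respectively. Then $r'$ is generating, so it is active wrt $(Y,Y_i)$. Moreover $\mathit{head}(r')\notin Y_i$. This contradicts (II) for $r$. ∎

Now fix $G$ and a sound rewriting $\Pi'$ of $\Pi_G$ with $\|\Pi'\|\le N^2$. Put
$$p=\lceil\log^2N\rceil,\qquad h=q\cdot q!\,\big((q+1)p\big)^q=O(\log^{2q}N).$$

A *term* is a partial function $\rho:A\to\{0,1\}$ defined on at most $q$ atoms. We identify it with its set of pairs. A family $\mathcal X$ of terms is *closed* if it satisfies two conditions.

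- (C1) Every term that extends a member of $\mathcal X$ is in $\mathcal X$.
- (C2) If $\rho_1,\dots,\rho_p\in\mathcal X$ extend $\rho$ and the sets $\operatorname{dom}\rho_i\setminus\operatorname{dom}\rho$ are pairwise disjoint, then $\rho\in\mathcal X$.

Intersections of closed families are closed. The *support* $\operatorname{supp}\mathcal X$ is the union of the domains of the inclusion-minimal members of $\mathcal X$.

**Lemma 7.2.** The support of a closed family has at most $h$ atoms.

*Proof.* We use the sunflower lemma of Erdős and Rado (1960): among more than $q!\,(t-1)^q$ sets of size at most $q$, there are $t$ whose pairwise intersections all coincide.

Suppose that there are more than $q!\,((q+1)p)^q$ minimal terms. Then $(q+1)p$ of them have a common pairwise intersection $\rho$. Their differences with $\rho$ are disjoint sets of pairs, so each atom occurs in at most two of these differences. Each difference therefore shares an atom with at most $q$ others, and we can greedily pick $p$ differences with disjoint domains. By (C2), $\rho$ is in the family, which contradicts minimality. ∎

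The *clause* of a rule $r\in\Pi_G$ is obtained by deleting its switch and reading $g$ as false. Thus it has one of the forms $a$, $\ a\vee\neg b\vee\neg b'$, or $\neg a$. Let $\mathcal X_{x_r}$ consist of all terms that make some literal of this clause true. This family is closed because $p>3$. Its support is the set of atoms of the clause.

**Lemma 7.3.** For large $N$, one can assign closed families $\mathcal X_b$ to $g$ and to the remaining atoms $b$ of $\Pi'$ such that $\mathcal X_g=\emptyset$ and
$$\bigcap_{b\in\mathit{body}^+(r)}\mathcal X_b\ \subseteq\ \mathcal X_{\mathit{head}(r)}\qquad\text{for all }r\in\Pi'. \tag{1}$$
Here the empty intersection is the family of all terms.

*Proof.* Start with empty families for all atoms other than the switches. Add one term at a time whenever (1), (C1) or (C2) demands it. The families of the switches never change, because switches do not occur in heads. The process ends after at most $\|\Pi'\|(2|A|+1)^q=N^{O(1)}$ additions. It remains to show that $\mathcal X_g$ is then empty.

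Choose $\gamma:A\to\{0,1\}$ uniformly at random. Let $F_\gamma$ consist of the switches of the rules whose clauses $\gamma$ satisfies. The set $F_\gamma\cup\gamma^{-1}(1)$ is closed under $\Pi_G\cup F_\gamma$ and omits $g$. By soundness,
$$g\notin Z_\gamma:=C_{\Pi'\cup F_\gamma}(\emptyset).$$

Say that an addition of $\rho$ by (C2) *errs* if $\gamma$ extends $\rho$ but none of the terms $\rho_1,\dots,\rho_p$ used. Given $\rho\subseteq\gamma$, the events $\rho_i\subseteq\gamma$ are independent, and each has probability at least $2^{-q}$. Hence the probability that some addition errs is at most
$$N^{O(1)}(1-2^{-q})^p<2^{-q}$$
for large $N$.

Suppose that no addition errs. We claim that $\rho\in\mathcal X_b$ and $\rho\subseteq\gamma$ imply $b\in Z_\gamma$. For switches, this follows from the definition of $F_\gamma$. For the other atoms, use induction on the additions. An addition by (1) preserves the claim because $Z_\gamma$ is closed under the positive parts of all rules of $\Pi'$. After an addition by (C1) or (C2), if $\gamma$ extends the new term, it also extends an earlier member of the same family.

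If $\mathcal X_g$ contained a term, then $\gamma$ would extend it with probability at least $2^{-q}$. For some such $\gamma$ no addition errs, and so $g\in Z_\gamma$. This is a contradiction. ∎

Next consider a path $P=e_1\cdots e_\ell$ and a selection $Q$. For $R\subseteq Q$, let $\operatorname{cl}(R)$ be the least superset of $R$ that is closed under the selected edge rules with their switches deleted. Start rules are not used in this closure. For $1\le j\le\ell$, let $Q_j$ consist of the atoms of $Q$ in the layer of $v_j$ and in all later layers along $P$.

A term $\rho$ with domain in $Q$ is *$j$-safe* if

- (S1) it assigns $1$ to all atoms of its domain outside $Q_j$, and
- (S2) $\operatorname{cl}(\rho^{-1}(1))$ contains neither $z$ nor an atom to which $\rho$ assigns $0$.

The empty term is $j$-safe. Restrictions of $j$-safe terms are $j$-safe, and $(j+1)$-safe terms are $j$-safe.

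**Lemma 7.4.** Let $U\subseteq Q$ have at most $q$ atoms, none of them private to $e_j$. Then every $j$-safe term with domain contained in $U$ extends to a $j$-safe term with domain $U$.

*Proof.* We first show that
$$\operatorname{cl}(R)\cap Q_j=\operatorname{cl}(R\cap Q_j)\qquad\text{for all }R\subseteq U. \tag{2}$$
Let $c_t$ and $n_t$ count the atoms of $\operatorname{cl}(R)$ and of $R$ in the $t$-th layer along $P$. A nonempty proper subset $I$ of the cyclically ordered column indices contains at most $|I|-1$ pairs $i,i+1$. By induction on $t$, we therefore get
$$c_t\le n_0+\dots+n_t\le q\qquad\text{and}\qquad c_{t+1}\le\max(c_t-1,0)+n_{t+1}.$$
We have $n_t=0$ on the $q$ private layers of $e_j$. So the last of them contains no atom of $\operatorname{cl}(R)$, which proves (2).

Let $\rho$ be the given term, and put $D=\operatorname{cl}(\rho^{-1}(1))\cap Q_j$. By (2), $\operatorname{cl}(D)=D$. Let $\rho'$ assign $1$ to the atoms in $U\setminus Q_j$ and in $U\cap D$, and $0$ to the rest of $U$. By (S1) and (S2) for $\rho$, it extends $\rho$, and it clearly satisfies (S1).

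By (2) again, the closure of the atoms with value $1$ under $\rho'$ meets $Q_j$ only within $D$. The atom $z$ and all atoms with value $0$ lie in $Q_j\setminus D$. Hence (S2) holds. ∎

**Proof 3.** If $\|\Pi'\|>N^2$, a single word listing all edges $N$ times suffices. Otherwise take the families of Lemma 7.3. They depend neither on an order nor on a path.

*Steps.* Consider a rule $r\in\Pi'$ with positive body $b_1,\dots,b_s$. Let $\mathcal B_0$ be the family of all terms, and let $\mathcal B_i=\mathcal B_{i-1}\cap\mathcal X_{b_i}$. The *steps* of $r$ are, in this order, the triples
$$(\mathcal B_{i-1},\mathcal X_{b_i},\mathcal B_i)\quad(1\le i\le s)\qquad\text{and}\qquad(\mathcal B_s,\mathcal B_s,\mathcal X_{\mathit{head}(r)}).$$
Each step is a triple $(\mathcal X,\mathcal Y,\mathcal Z)$ of closed families with $\mathcal X\cap\mathcal Y\subseteq\mathcal Z$. Its *scope* is the union of the three supports, which has at most $3h$ atoms by Lemma 7.2. There are at most $\|\Pi'\|$ steps in all.

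*Schedules.* For each step, list the edges that have a private atom in its scope, and repeat this list $q$ times. The *word of a rule* is the concatenation of these repeated lists over its steps.

Given an order in $\mathcal O$, partition it into $k$ chains and concatenate the words of the rules along each chain. This gives a schedule of width $k$. For large $N$, its length is at most
$$3hq\,\|\Pi'\|\le\|\Pi'\|(\log N)^{2q+1}.$$

*Choice of the input.* Let $P=e_1\cdots e_\ell$ be in $\mathcal P$. Choose the atoms of a selection $Q$ uniformly and independently from their columns. Any $q+1$ given atoms all lie in $Q$ with probability at most $d^{-(q+1)}$. The probability that some scope contains more than $q$ atoms of $Q$ is thus at most
$$N^2(3h/d)^{q+1}\le(3h)^{q+1}/N<1 .$$
Fix a selection $Q$ that meets every scope in at most $q$ atoms.

By assumption, some order in $\mathcal O$ yields a W-preferred answer set of $\Pi'\cup F_{P,Q}$ that contains $g$. Take its derivation from Lemma 7.1, and replace each rule by its sequence of steps. We show that the schedule of this order covers $P$.

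*Valid families.* Call a closed family $\mathcal X$ *$j$-valid* if $Q\cap\operatorname{supp}\mathcal X$ has at most $q$ atoms and every $j$-safe term with this domain belongs to $\mathcal X$. Validity is preserved when $j$ increases. The family of all terms is $j$-valid, and the empty family is not.

For $x_r\in F_{P,Q}$, the family $\mathcal X_{x_r}$ is $j$-valid. Indeed, all atoms of the clause of $r$ lie in $Q$, and a $j$-safe assignment to them satisfies the clause. This follows from (S1) for start rules, and from (S2) for edge rules and the goal rule.

Consider a step $(\mathcal X,\mathcal Y,\mathcal Z)$, and let $U$ be the intersection of its scope with $Q$. We claim:

> If $\mathcal X$ and $\mathcal Y$ are $j$-valid and $U$ contains no atom private to $e_j$, then $\mathcal Z$ is $j$-valid.

Let $\rho$ be $j$-safe with domain $Q\cap\operatorname{supp}\mathcal Z$. By Lemma 7.4, it extends to a $j$-safe term $\rho'$ with domain $U$. The restrictions of $\rho'$ to $Q\cap\operatorname{supp}\mathcal X$ and $Q\cap\operatorname{supp}\mathcal Y$ are $j$-safe, so they belong to $\mathcal X$ and $\mathcal Y$, respectively. By (C1), $\rho'\in\mathcal X\cap\mathcal Y\subseteq\mathcal Z$.

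A minimal member of $\mathcal Z$ contained in $\rho'$ has its domain in $Q\cap\operatorname{supp}\mathcal Z$. It is therefore contained in $\rho$, and so $\rho\in\mathcal Z$. This proves the claim.

*Covering the path.* Go through the steps of the derivation with a counter $j$, initially $1$. On reaching a step, repeat the following as long as $j\le\ell$ and the set $U$ of the step contains an atom private to $e_j$: charge $e_j$ to this step and increase $j$.

As long as $j\le\ell$, the third component of every step passed so far is $j$-valid. This follows by induction from the claim. Each of the first two components of a step is the family of all terms, the family of a switch in $F_{P,Q}$, or the third component of an earlier step.

One step has the third component $\mathcal X_g=\emptyset$, which is never valid. So the counter reaches $\ell+1$. All edges of $P$ are thus charged, in their order along $P$, and at most $q$ of them to any one step.

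The edges charged to a step form a subsequence of its repeated list. By Lemma 7.1, the rules of the derivation that lie in one chain occur in the order of that chain. Hence the edges charged to a chain form a subsequence of its word, and $P$ is covered. ∎

**Proof 4.** The lower bound is Theorem 3. For the upper bound, take a shortest schedule for $\mathcal P$ and replace each edge by its $O(d^3)$ edge rules, listed layer by layer. Put all start rules before the first word and all goal rules after it.

For every input describing a path in $\mathcal P$, the selected rules, taken layer by layer and within a layer as listed, form a derivation covered by this schedule. Now apply Theorem 1 and use $\lambda_k(\mathcal P)\ge N$. ∎

**Proof 5.** For $n$ a power of two, there is an acyclic graph with $n$ sources, $n$ sinks and $O(n\log n)$ edges in which every bijection from the sources to the sinks is realized by vertex-disjoint paths (Beneš 1965). Obtain $G$ by adding an edge $f_i$ from sink $i$ to source $i$, for each $i$.

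For a permutation $i_1,\dots,i_n$, route source $i_t$ to sink $i_{t+1}$, with indices taken cyclically, and omit the last route. This gives a path of $G$ containing $f_{i_1},\dots,f_{i_n}$ in this order. Let $\mathcal P$ consist of one such path for each of the $n!$ permutations.

A schedule of width $k$ and length at most $M$ covers at most $\binom Mnk^n$ members of $\mathcal P$. Indeed, the permutation is determined by the set of $n$ positions used for the edges $f_i$, together with the sequence of words from which these edges are successively taken. If at most $2^n$ such schedules together cover $\mathcal P$, then
$$2^n(eMk/n)^n\ \ge\ n!\ \ge\ (n/e)^n,\qquad\text{so}\qquad M\ge\frac{n^2}{2e^2k}.$$

Take $\delta=\varepsilon/7$ and $\Pi=\Pi_G$, so that $m=O((n\log n)^{1+3\delta})$. For large $n$ we have $m^{1-\varepsilon}\le n$, and hence $|\mathcal O|\le2^n$. Theorem 3 gives
$$k\,\|\Pi'\|\ \ge\ \frac{n^2}{2e^2(\log N)^{2q+1}}\ \ge\ m^{2-\varepsilon}$$
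for large $n$, because $(1+3\delta)(2-\varepsilon)<2$. The required size of $n$ does not depend on $k$. ∎

The hierarchy needs a different counting argument, which looks at short pieces of the paths.

**Lemma 7.5.** Let every path in $\mathcal P$ be divided into $n\ge2$ consecutive pieces, called *rounds*. Suppose that

- (a) for each $t$, distinct paths have distinct $t$-th rounds, and
- (b) among all rounds, each is determined by its edges at $s$ fixed places.

Then $n^k\big(k\lceil2\lambda_k(\mathcal P)/n\rceil\big)^s\ge|\mathcal P|/2$.

*Proof.* Take a shortest schedule, and fix a covering of each path. Cut each word into blocks of length $\beta=\lceil2\lambda_k(\mathcal P)/n\rceil$, with a possibly shorter last block. There are at most $n/2$ cuts in all, so each word has at most $n$ blocks.

Call a round of a path *local* if it uses at most one block of each word. A round that is not local has a cut between two of its positions in some word. Different rounds of one path give different cuts. So each path has at least $n/2$ local rounds.

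By (a), a given sequence of edges occurs as a round for at most $n$ pairs of a path and an index. Hence there are at least $|\mathcal P|/2$ distinct local rounds.

On the other hand, there are at most $n^k$ ways to choose one block from each nonempty word. The chosen blocks contain at most $k\beta$ edges. By (b), they contain at most $(k\beta)^s$ distinct rounds. ∎

**Proof 6.** Suppose that a schedule of width $k'$ contains each edge of $G$ exactly once and covers $\mathcal P$. Turn it into a schedule of rules as in Proof 4. Each rule of $\Pi_G$ then occurs exactly once, so the words define an order $<$ on $\Pi_G$ that consists of $k'$ chains.

For an input describing a path in $\mathcal P$, the generating rules are the facts and the selected rules. The facts, followed by the derivation from Proof 4, satisfy Conditions 1 and 2. Condition 3 holds because $\Pi_G$ is basic. So the answer set is D-preferred. By Theorem 3, every rewriting as in the statement has size at least
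$$\lambda_k(\mathcal P)/(\log N)^{2q+1}.$$
Since $m=\Theta(N^{1+3\delta})$ and $\delta$ may be chosen arbitrarily small, it suffices to find such graphs and paths with $\lambda_k(\mathcal P)=\Omega(N^{\alpha-\varepsilon/2})$.

In both constructions the vertices are pairs $(a,i)$. The *line* $a$ ranges over a cyclic set of constant size, and the *position* $i$ ranges over $1,\dots,2n$. Edges lead from line $a$ to line $a+1$. Each path goes $n$ times around the lines, and each round repeats the previous one with all positions increased by one. In particular, the paths are simple.

*Case 1.* Take $2k'$ lines and all edges between consecutive lines, so that $N=\Theta(n^2)$. For $\sigma\in\{1,\dots,n\}^{2k'}$, let round $t$ of the path $P_\sigma$ be
$$(0,\sigma_0+t)\to(1,\sigma_1+t)\to\dots\to(2k'-1,\sigma_{2k'-1}+t)\to(0,\sigma_0+t+1),$$
where $0\le t<n$.

Each edge meets exactly one even line. For each even line, form a word that goes through its vertices by increasing position and lists, for each vertex, first the incoming and then the outgoing edges. These $k'$ words contain each edge once and cover all paths $P_\sigma$.

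The $t$-th round determines $\sigma$, and every round is determined by its $k'$ edges that leave even lines. Lemma 7.5, with $s=k'$ and $|\mathcal P|=n^{2k'}$, gives
$$\lambda_k(\mathcal P)=\Omega\big(n^{3-k/k'}\big)=\Omega\big(N^{(3-k/k')/2}\big).$$

*Case 2.* Fix integers $s>k$ and $u\ge2$, and let $n=B^u$ for a large integer $B$. Take $k'=su$ lines. Include the edge $(a,i)\to(a+1,i')$ if $i'-i$ belongs to
$$\Delta=\{cB^j\mid c,j\in\mathbb Z,\ |c|\le B,\ 0\le j<u\}.$$
Then $N=O(n^{1+1/u})$. By expansion in base $B$, every integer of absolute value at most $n$ is a sum of $u$ members of $\Delta$ that are all nonnegative or all nonpositive. Fix one such sum for each integer.

For $\sigma\in\{1,\dots,n\}^s$ and $0\le t<n$, round $t$ of $P_\sigma$ passes through
$$(0,\sigma_0+t),\ (u,\sigma_1+t),\ \dots,\ ((s-1)u,\sigma_{s-1}+t),\ (0,\sigma_0+t+1).$$
Between two consecutive vertices of this list, it follows the fixed sum for the difference of their positions. All positions stay within $1,\dots,2n$.

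For each line, form a word that lists its outgoing edges by increasing position of their tails. These $k'$ words contain each edge once and cover all paths $P_\sigma$.

Again the $t$-th round determines $\sigma$. Every round is determined by its $s$ edges that leave the lines $0,u,\dots,(s-1)u$. Lemma 7.5, with $|\mathcal P|=n^s$, gives
$$\lambda_k(\mathcal P)=\Omega\big(n^{2-k/s}\big)=\Omega\big(N^{(2-k/s)/(1+1/u)}\big).$$
The last exponent exceeds $2-\varepsilon/2$ when $s$ and $u$ are large enough. ∎

**Proof 7.** Replace each literal $\mathit{not}\ b$ in $\Pi$ by a new atom $\bar b$, and add the rules $\bar b\leftarrow\mathit{not}\ b$. The resulting program $\Pi'$ has linear size and satisfies
$$C_{\Pi'\cup F}(Y)\cap\mathcal L=C_{\Pi\cup F}(Y\cap\mathcal L).$$
Its answer sets are those of $\Pi\cup F$, each extended by the new atoms $\bar b$ for which $b$ is false. So it is sound and conservative.

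Take a total order with the added rules at the bottom. Given an answer set, enumerate the facts and then the other generating rules by decreasing priority. Condition 2 holds.

A non-generating rule in the upper part has a false positive body. If $\bar b\leftarrow\mathit{not}\ b$ is not generating, then $b$ is a fact or the head of a generating rule in the upper part. That fact or rule is enumerated before every rule in the lower part. Thus Condition 3 holds, and the answer set is B-preferred. ∎
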